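# Characterizing ResNet's Cost per Bit of Accuracy: Hessian Rank and Shortcut Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A ResNet approximates a fixed non-affine polynomial to error $\varepsilon$ with $\Theta(\log 1/\varepsilon)$ neurons. The hidden constant is the price of one bit of accuracy, and in the published constructions it grows with the degree and the number of terms. We ask what really determines this price. We show that $(d/2+\delta)\log_2(1/\varepsilon)+\mathcal O(1)$ one-neuron blocks suffice for every polynomial on $[0,1]^d$ and every $\delta>0$, with a shortcut dimension independent of $\varepsilon$. The constant $d/2$ is exact unless the Hessian determinant vanishes identically. In general, away from an algebraic hypersurface, the price is exactly half the rank of the Hessian. We also prove that no fixed shortcut dimension attains this price for all polynomials, by a lower bound that exceeds the one given by counting linear regions.

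## 1. Introduction

Polynomials are the usual first step in proving approximation rates for neural networks. For ResNet (He et al., 2016), this step was studied by Liu, Liang and Chen (2024). They approximate a polynomial of degree $p$ with $|E|$ terms on $[0,1]^d$ by $\mathcal O(p|E|\log(p/\varepsilon))$ blocks of width 4, with shortcuts of dimension $d+4$. They also prove that $\Omega_d(\log 1/\varepsilon)$ neurons can be necessary, which settles the order in $\varepsilon$.

At a logarithmic order, however, the constant matters. A network that pays $\pi$ neurons per bit reaches error about $2^{-T/\pi}$ with $T$ neurons, so the constant is the exponent of convergence. The two bounds above leave this exponent undetermined by at least a factor of order $p|E|$, which can be exponential in $d$. This leads to our question: *which feature of a polynomial sets the number of neurons that ResNet pays for each bit of accuracy, and does the shortcut dimension affect it?*

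Our **contributions** are the following.

▷ In Sec. 3, we prove lower bounds. Counting linear regions gives a price of at least $r/2$, where $r$ is the rank of the Hessian (Proposition 1). For every fixed shortcut dimension $Q$, there are polynomials whose price is at least $d/2+\Omega_d(Q^{-5})$ (Theorem 2).

▷ In Sec. 4, we show that every polynomial on the cube has price at most $d/2+\delta$ once $Q$ is a large enough constant (Theorem 4). The degree and the number of terms disappear from the leading term, for tunable weights as well as for neurons.

▷ In Theorem 5, we replace $d$ by $r$ on compact sets that avoid a hypersurface. This identifies the Hessian rank as the feature we asked for. For example, there are polynomials that depend essentially on arbitrarily many variables and cost two neurons per bit on $[1,2]^d$.

*Table 1. Neurons per bit of accuracy. The last column refers to the leading constant.*

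| Paper | Target | Shortcut dimension | Price | Optimality |
|---|---|---|---|---|
| Liu et al. (2024) | degree $p$, $\lvert E\rvert$ terms | $d+4$ | $\mathcal O(p\lvert E\rvert)$ | not determined |
| Theorem 4 | any polynomial on the cube | large constant | $\le d/2+\delta$ | optimal if $r=d$ |
| Theorem 5 | Hessian rank $r$, regular domain | large constant | $\le r/2+\delta$ | optimal |
| Theorem 2 | almost every strongly convex polynomial of large degree | fixed $Q$ | $\ge d/2+\Omega_d(Q^{-5})$ | lower bound |

### 1.1. Related Work

**Approximating polynomials.** Networks of polylogarithmic size were given by Liang and Srikant (2017) and Safran and Shamir (2017). Yarotsky (2017) obtained logarithmic size from the sawtooth functions of Telgarsky (2015). Later constructions, including DeVore et al. (2021), Liu et al. (2024), Li et al. (2026) and Huang and Zhang (2026), assemble polynomials from multiplication modules and pay for each module. We know of no published bound for multivariate polynomials whose leading constant is independent of the degree. ResNets with one-neuron blocks were studied by Lin and Jegelka (2018).

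**Lower bounds.** Proposition 1 is the standard region-counting argument (Yarotsky, 2017; Safran & Shamir, 2017), applied to volumes in place of lengths. Theorem 2 combines two classical devices: the rank of a computation at a cut (Nisan, 1991), and the counting of complete bipartite subgraphs (Kővári et al., 1954). Mignon and Ressayre (2004) used Hessian rank to prove lower bounds in a different model.

**Borrowed tools.** Digit extraction by networks goes back to Bartlett et al. (1998). Our way of sharing one product among several factors is inspired by Pan's (1980) aggregation technique. Carrying information in a small perturbation recalls Bini et al. (1979). Lemma 8 is a form of the usual reduction to squarefree monomials (Fulton, 1993, §5.2). Polynomials with vanishing Hessian were studied by Gordan and Noether (1876). The linearity of the gradient fibres, used in Lemma 9, is classical (Hartman & Nirenberg, 1959).

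## 2. Mathematical Modeling and Proof Ideas

### 2.1. The ResNet model

We use the model of Liu et al. (2024). Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. The class $\mathcal{RN}(Q,N,L)$ consists of the functions
$$R=\mathcal L\circ(\mathcal T^{[L]}+Id)\circ\cdots\circ(\mathcal T^{[1]}+Id)\circ\mathcal A,\qquad \mathcal T^{[i]}(z)=V_i\sigma(W_iz+b_i).$$
Here $\mathcal A:\mathbb R^d\to\mathbb R^Q$ and $\mathcal L:\mathbb R^Q\to\mathbb R$ are affine, and $W_i\in\mathbb R^{N\times Q}$. We call $Q$ the shortcut dimension and the coordinates of $\mathbb R^Q$ channels. The network has $NL$ neurons. Its tunable weights are its nonzero parameters, whose magnitudes are unrestricted.

### 2.2. Problem statement

Let $\Omega\subset\mathbb R^d$ be compact with nonempty interior; by default $\Omega=[0,1]^d$. For a polynomial $P$, let $T_Q(P,\varepsilon)$ be the least $NL$ for which some $R\in\mathcal{RN}(Q,N,L)$ satisfies $\|R-P\|_{C(\Omega)}\le\varepsilon$. The **price** of $P$ is
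$$\pi_Q(P)=\limsup_{\varepsilon\to0}\frac{T_Q(P,\varepsilon)}{\log_2(1/\varepsilon)},\qquad \pi_\infty(P)=\inf_Q\pi_Q(P).$$

The **Hessian rank** $r$ of $P$ is the largest rank of $\nabla^2P(x)$ over $x\in\mathbb R^d$. We assume that $P$ is not affine, so $r\ge1$. Since the Hessian is symmetric, some principal $r\times r$ minor is a nonzero polynomial. We call $\Omega$ **regular** for $P$ if one such minor has no zero on $\Omega$.

### 2.3. Proof Ideas and Novelty

**Upper bound.** The tangent plane at a point within $2^{-n}$ of $x$ has error $\mathcal O(4^{-n})$ at $x$. Finding such a point already takes $dn$ neurons, which is our whole budget. The same neurons must therefore do nearly all of the arithmetic.

To arrange this, we extract each digit $q_b$ by dividing by $1+\eta A_b$ instead of $1$, where $\eta$ is tiny. This produces $q_b+\eta q_bA_b$. Removing the integer part of one such number costs as much as extracting the digit. Removing the integer part of a *sum* of many of them costs hardly more. Table 2 lists the steps.

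*Table 2. Steps of the construction. Details are in Appendix C.*

| Step | Purpose |
|---|---|
| 1 | Extract digits by sawtooth functions with perturbed periods. |
| 2 | Recover all the signs lost in folding by three further folds per batch. |
| 3 | Arrange digits on a grid, so that each grid direction carries one product. |
| 4 | Obtain powers from multilinear products and a few checksums. |

**Degenerate Hessians.** The tangent plane is constant along affine subspaces of codimension $r$. We locate the subspace through $x$ by a Newton iteration that reads the digits of only $r$ numbers.

**Lower bound.** If the price is close to $d/2$, then activation patterns occur with high density. We find $k$ initial and $k$ final parts of patterns such that all $k^2$ combinations occur. The resulting $k^2$ approximate tangent planes factor through $Q$ channels, so they have only $\mathcal O_d(kQ)$ degrees of freedom. A typical polynomial admits no such family.

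## 3. Lower Bounds on ResNet's Cost per Bit

The proofs for this section are in Appendix B.

**Proposition 1.** *If $P$ has Hessian rank $r$, there is $C=C(P,\Omega)$ such that $T_Q(P,\varepsilon)\ge\frac r2\log_2(1/\varepsilon)-C$ for all $Q$ and all $\varepsilon\in(0,1)$.*

This bound does not involve the shortcut dimension. The next one does.

**Theorem 2.** *Fix $d$ and $Q$, and put*
$$k=(Q+1)(d+2)+1,\qquad \gamma=\frac1{128(d+1)k^5}.$$
*Let $p\ge2k^2$. Consider the polynomials of degree at most $p$ whose Hessian is definite at some point of $[0,1]^d$. For Lebesgue-almost every such $P$ and all sufficiently small $\varepsilon$,*
$$T_Q(P,\varepsilon)\ge(d/2+\gamma)\log_2(1/\varepsilon).$$

In particular, shortcuts of dimension $d+4$ cannot attain the price $d/2$ for all polynomials, whatever the width of the blocks.

## 4. Upper Bounds on ResNet's Cost per Bit

Subsection 4.1 gives the basic construction. Subsection 4.2 applies it to all polynomials, and Subsection 4.3 to those with degenerate Hessian.

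### 4.1. Rounding and Multiplying with the Same Neurons

For $w>0$, let $F(v,w)=\operatorname{dist}(v,w\mathbb Z)$. A **fold of length $\ell$** is the map $(v,w)\mapsto w/2-t_{\ell+1}$, where
$$t_0=|v|,\qquad t_j=|t_{j-1}-2^{\ell-j}w|\quad(1\le j\le\ell+1).\tag{1}$$
It is continuous on $\mathbb R^2$. It equals $F(v,w)$ when $w>0$ and $|v|\le2^\ell w$, because then $t_\ell\in[0,w]$ and $t_\ell\equiv\pm v\pmod w$.

A **program** has inputs ranging over a compact set. It is a list of instructions, each of which defines a new variable by applying an affine map, $\sigma$, or a fold to earlier variables. Its **cost** is the total length of its folds. A **test** is a nonnegative variable $\beta$, and $Z(\beta)$ is the set of inputs where it vanishes.

By Lemma 6, a program with boundedly many instructions is a one-neuron ResNet with bounded $Q$, whose depth exceeds the cost by $\mathcal O(1)$.

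**Proposition 3.** *For $k,p\in\mathbb N_+$ and $\delta>0$ there is $C$ with the following property. For every $n\in\mathbb N_+$ and every compact set of inputs $(u,A)\in[-2^n,2^n]\times\mathbb R^k$, some program with at most $C$ instructions and cost at most $(1+\delta)n+C$ produces tests $\beta^\pm$ and variables $Y^\pm_{ij}$ such that:*

*(i) every input lies in $Z(\beta^+)\cup Z(\beta^-)$;*

*(ii) for each $\tau\in\{+,-\}$ and each input in $Z(\beta^\tau)$, there is an integer $q$ with $|q-u|\le1$ and*
$$Y^\tau_{ij}=q^iA_j\qquad(0\le i\le p,\ 1\le j\le k).$$

The proof is in Appendix C. Two candidate answers are needed because rounding is discontinuous.

### 4.2. Approximating Polynomials

**Theorem 4.** *For $d,p\in\mathbb N_+$ and $\delta>0$ there are $Q$ and $C$ with the following property. For every $\varepsilon\in(0,1)$ and every $P=\sum_{|\alpha|\le p}c_\alpha x^\alpha$, there is $R\in\mathcal{RN}(Q,1,L)$ with*
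$$L\le(d/2+\delta)\log_2(1/\varepsilon)+C,\qquad \|R-P\|_{C([0,1]^d)}\le\varepsilon\sum_\alpha|c_\alpha|.$$
*It has at most $3L+C$ tunable weights, and only its final affine map depends on $P$. In particular, $\pi_\infty(P)=d/2$ whenever $\det\nabla^2P\not\equiv0$.*

The proof is in Appendix D.

**Algebraic complexity does not affect the price.** For $d\ge2$, both $x_1^2+\dots+x_d^2$ and $x_1\cdots x_d$ have $\pi_\infty=d/2$. So does the permanent of an $s\times s$ matrix, where $s\ge2$ and $d=s^2$. Indeed, its Hessian at the all-ones matrix is the invertible matrix $(s-2)!\,(\mathbf 1\mathbf 1^T-I)^{\otimes2}$.

**Role of the shortcut dimension.** For the polynomials of Theorem 2 we obtain $\pi_Q(P)>\pi_\infty(P)$. Adding a constant number of linear channels thus strictly improves the exponent of convergence. Theorem 2 also shows that, for large $p$, the $Q$ in Theorem 4 must be $\Omega_d(\delta^{-1/5})$.

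### 4.3. Optimal Approximation for Degenerate Hessians

**Theorem 5.** *Let $P$ have Hessian rank $r$, let $\Omega$ be regular for $P$, and let $\delta>0$. There are $Q$ and $C$ such that, for every $\varepsilon\in(0,1)$, some $R\in\mathcal{RN}(Q,1,L)$ satisfies*
$$L\le(r/2+\delta)\log_2(1/\varepsilon)+C,\qquad\|R-P\|_{C(\Omega)}\le\varepsilon.$$
*Hence $\pi_\infty(P)=r/2$ on $\Omega$.*

The proof is in Appendix D.

**This does not follow by discarding variables.** For $s\ge2$, take
$$P=\sum_{i=0}^sy_i\,z_1^iz_2^{s-i},\qquad d=s+3.$$
The Hessians of $P$ have no common kernel vector, so no linear change of coordinates removes a variable, even modulo affine functions. Since $P$ is linear in $y$, the Hessian rank is at most 4. The principal minor in $(z_1,z_2,y_0,y_s)$ is $s^4(z_1z_2)^{2s-2}$. Thus $\pi_\infty(P)=2$ on $[1,2]^d$ for every $s$.

## 5. Conclusion

With enough channels, ResNet pays half the Hessian rank per bit of accuracy. We proved this on the whole cube for nondegenerate polynomials, and on regular domains for all polynomials. We also proved that no fixed number of channels is enough in general.

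Two limitations remain. First, when $r<d$ and the domain is not regular, we prove only $r/2\le\pi_\infty(P)\le d/2$. Second, the results are asymptotic in $\varepsilon$. The constants $Q$ and $C$ and the weights are very large, so the construction does not replace the existing ones at practical accuracies.

## A. Preliminaries

Every variable of a program is continuous on the compact input set, and hence bounded. Absolute values, maxima and minima take $\mathcal O(1)$ instructions and have no cost. We write $\|y\|=\operatorname{dist}(y,\mathbb Z)$ for real $y$. We will use the identity
$$F\big(\chi w+y+\tfrac14,\,w\big)=y+\tfrac14\qquad\big(\chi\in\mathbb Z,\ \ |w-1|\le\tfrac14,\ \ |y|\le\tfrac18\big),\tag{2}$$
which holds because $0\le y+\frac14\le w/2$.

**Lemma 6.** *Consider a program on $d$ inputs with $I$ instructions and cost $S$. There is a one-neuron ResNet with $Q=d+2I$ and $L\le S+6I$ in which every variable is an affine function of the final state. With any final affine map, it has at most $3L+\mathcal O_{d,I}(1)$ tunable weights.*

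*Proof.* Keep the inputs in $d$ channels and initialize the others to zero. An affine instruction needs no block. A $\sigma$ instruction writes its value into a fresh channel with one block.

For a fold, copy $v$ and $w$ into two fresh channels, using $y=\sigma(y)-\sigma(-y)$. This takes four blocks. Let $z$ denote the current content of the first of these channels. Inductively, each argument of an absolute value in (1) has the form $z-cw$ with a constant $c$. Add $2\sigma(cw-z)$ to that channel. The new value of $z-cw$ is then the absolute value of the old one. This takes $\ell+2$ blocks with at most three nonzero weights each. No channel is changed after its instruction is finished. □

**Lemma 7.** *Let $\beta_1,\dots,\beta_s$ be tests and $y_1,\dots,y_s$ variables. Each of the following takes $\mathcal O(s)$ instructions and has no cost.*

*(a) If the sets $Z(\beta_i)$ are pairwise disjoint, one can form a variable that equals $y_i$ on $Z(\beta_i)$ for every $i$.*

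*(b) Suppose the sets $Z(\beta_i)$ cover the inputs, $f$ is continuous, $\varepsilon>0$, and $|y_i-f|\le\varepsilon$ on $Z(\beta_i)$. Then one can form a variable within $2\varepsilon$ of $f$ everywhere.*

*Proof.* For (a), use $\sum_i[\sigma(y_i-\Lambda\beta_i)-\sigma(-y_i-\Lambda\beta_i)]$. For $j\ne i$, the test $\beta_i$ is bounded away from zero on $Z(\beta_j)$, so a large $\Lambda$ works.

For (b), use $\max_i(y_i-\Lambda\beta_i)$, which is at least $f-\varepsilon$. The test $\beta_i$ is bounded away from zero on the compact set $\{y_i\ge f+2\varepsilon\}$. So the maximum is at most $f+2\varepsilon$ for large $\Lambda$. □

## B. Proofs of Proposition 1 and Theorem 2

The *pattern* of an input records which of the $T$ neurons have positive pre-activation. The inputs with a given pattern form a *cell*. Once the pattern is fixed, all pre-activations are affine. Hence each cell is convex, and the network is affine on it.

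### B.1. Proof of Proposition 1

Choose an $r$-dimensional coordinate cube inside $\Omega$ on which the corresponding principal minor of the Hessian is bounded away from zero. Restrict $P$ and the network to this cube.

Consider a cell of positive $r$-volume, on which the network equals an affine function $g$. By John's theorem, the closure of the cell lies between ellipsoids $a+E\mathbb B$ and $a+rE\mathbb B$, where $\mathbb B$ is the unit ball. The polynomial $y\mapsto(P-g)(a+Ey)$ has bounded degree and is at most $\varepsilon$ in absolute value on $\mathbb B$. By equivalence of norms, its Hessian at zero, $E^T\nabla^2P(a)E$, has norm $\mathcal O(\varepsilon)$.

Taking determinants gives $|\det E|=\mathcal O(\varepsilon^{r/2})$. So every cell has volume $\mathcal O(\varepsilon^{r/2})$, and at most $2^T$ cells cover the cube. □

### B.2. Proof of Theorem 2

We may restrict to a rational subcube, rescale, change the sign of $P$, and take countable unions. It thus suffices to treat a compact ball $\mathcal B$ of polynomials whose Hessians are uniformly positive definite on $[0,1]^d$. Implied constants may depend on $\mathcal B,d,Q,p$.

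Put $\gamma'=4\gamma$. Call $P\in\mathcal B$ *$n$-exceptional* if some $R\in\mathcal{RN}(Q,N,L)$ with $NL\le(d+\gamma')n$ approximates it within $4^{-n}$. We show that the $n$-exceptional polynomials have outer measure $\mathcal O(2^{-kn/4})$. The theorem then follows from the Borel–Cantelli lemma, with $n=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. Let $n$ be large, and fix such $P$ and $R$.

**Step 1: Many patterns give approximate tangent planes.** If $x,x'$ lie in one cell, then
$$P(x)+P(x')-2P\big(\tfrac{x+x'}2\big)\le4\cdot4^{-n}.$$
So cells have diameter $\mathcal O(2^{-n})$, and there are $\Omega(2^{dn})$ of them.

A block splits a cell of the preceding blocks into $\mathcal O_d(N^d)$ parts. This is at most $2^{N/2}$ when $N\ge N_0(d)$. In that case $NL\ge2dn-\mathcal O(1)$, which is impossible. Hence $N<N_0(d)$. By appending zero blocks, we may assume that $T=NL=(d+\gamma')n+\mathcal O(1)$.

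Call a pattern *good* if its cell has volume at least $2^{-T-1}$. Good cells cover at least half of the cube. So a fraction $\rho=\Omega(2^{-\gamma'n})$ of $\{0,1\}^T$ is good.

The inradius of a convex body is at least its volume divided by its surface area. Hence the cell of a good pattern $s$ contains a ball of radius $\varrho\asymp2^{-(1+\gamma')n}$. Let $x_s$ be its center and $g_s$ the affine function computed on the cell. Put $\zeta=2^{-n/2}$. Taylor's formula gives
$$|g_s(x_s)-P(x_s)|+|\nabla g_s-\nabla P(x_s)|=\mathcal O(4^{-n}/\varrho+\varrho)=\mathcal O(\zeta).\tag{3}$$

**Step 2: A separated $k\times k$ array.** Cut the network between two blocks, after $j=2k^2\gamma'n+\mathcal O(1)$ neurons. Put $\Delta=4^{-j}$, which exceeds the diameter of every cell. The first $j$ neurons divide the cube into at most $2^j$ convex *prefix cells*.

Choose $a_1,\dots,a_k\in\{0,1\}^j$ and $b_1,\dots,b_k\in\{0,1\}^{T-j}$ independently and uniformly. By two applications of Jensen's inequality, all $k^2$ patterns $(a_\mu,b_\nu)$ are good with probability at least $\rho^{k^2}=\Omega(2^{-j/2})$. In contrast, each of the following events has probability $\mathcal O(2^{-j})$.

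- *Two of the $a_\mu$ coincide.*
- *Some good $(a_\mu,b_\nu)$ has its center within $\Delta$ of the boundary of its prefix cell.* All such good cells lie within $2\Delta$ of the boundaries of the prefix cells, a set of volume $\mathcal O(2^j\Delta)$. So there are $\mathcal O(2^{T+j}\Delta)$ of them.
- *Two good patterns $(a_\mu,b_\nu)$ and $(a_\mu,b_{\nu'})$, with $\nu\ne\nu'$, have centers within $\Delta$.* Given the first pattern, a volume count leaves $\mathcal O(2^T\Delta^d)$ possibilities for the second, while $b_{\nu'}$ is uniform on $2^{T-j}$ values.

Hence there is an array of $k^2$ good patterns whose centers $x_{\mu\nu}$ are pairwise at distance at least $\Delta$.

**Step 3: There are few arrays.** On the prefix cell of $a_\mu$, the state at the cut is an affine map $\mathcal M_\mu:\mathbb R^d\to\mathbb R^Q$. With the later neurons frozen according to $b_\nu$, the output is an affine function $\mathcal U_\nu$ of that state. Thus $g_{\mu\nu}=\mathcal U_\nu\circ\mathcal M_\mu$.

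The coefficient vectors of the $g_{\mu\nu}$ therefore form a $(d+1)k\times k$ matrix of rank at most $Q+1$. Its entries are bounded, by (3). By the singular value decomposition, it is a product of two bounded matrices with $(Q+1)(d+2)k=k^2-k$ entries in total. The centers have $dk^2$ coordinates.

So the set of all arrays $(x_{\mu\nu},g_{\mu\nu})$ that arise in this way has a $\zeta$-net, chosen within the set, of size $\mathcal O(\zeta^{-(d+1)k^2+k})$.

**Step 4: Each array fits few polynomials.** By (3), an element of the net prescribes the values and gradients of $P$, to within $\mathcal O(\zeta)$, at $k^2$ points $x_i$ that are $\Delta$-separated. Any such data can be interpolated by a sum of affine multiples of the polynomials
$$\prod_{l\ne i}\frac{|x-x_l|^2}{|x_i-x_l|^2}.$$
The interpolant has degree less than $2k^2$. Hence the linear map from polynomials to these $(d+1)k^2$ numbers has a right inverse of norm $\mathcal O(\Delta^{-2k^2})$.

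The polynomials in $\mathcal B$ that fit one element of the net thus have measure $\mathcal O\big((\zeta\Delta^{-2k^2})^{(d+1)k^2}\big)$. Summing over the net gives
$$\mathcal O\big(\zeta^k\Delta^{-2(d+1)k^4}\big)=\mathcal O\big(2^{-kn/2+8(d+1)k^6\gamma'n}\big)=\mathcal O(2^{-kn/4}).\qquad\square$$

## C. Proof of Proposition 3

**Lemma 8.** *Let $\chi_\nu=\sum_{g=1}^Bg^\nu X_g$ for $0\le\nu<p$. Every polynomial of degree at most $p$ in $X_1,\dots,X_B$ can be written as $\sum_{|\alpha|\le p}\chi^\alpha\mu_\alpha(X)$, where each $\mu_\alpha$ is a linear combination of squarefree monomials.*

*Proof.* Take a monomial of degree at most $p$ that has support $G$ and is divisible by $X_g^2$. Choose a univariate polynomial $\lambda$ of degree less than $p$ that equals $1$ at $g$ and vanishes on $G\setminus\{g\}$. Then
$$X_g=\sum_{h=1}^B\lambda(h)X_h-\sum_{h\notin G}\lambda(h)X_h,$$
and the first sum is a linear combination of the $\chi_\nu$. Substitute this for one factor $X_g$. The total degree in $(\chi,X)$ is unchanged. In every resulting term, the degree in $X$ minus the size of the support has dropped by one. So the process ends with squarefree monomials in $X$. □

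*Proof of Proposition 3.* Let $B,H\ge2$ be integers depending only on $k,p,\delta$, to be chosen at the end. Set
$$D=2^{B+1}(k+1),\quad K=H^D,\quad J=BK,\quad m=\lceil n/J\rceil,\quad M=2^m.$$
We extract $J$ digits in base $M$, in $B$ batches of $K$. Implied constants are independent of $n$ and of the input set. A *long* fold has length $m+\mathcal O(1)$, and a *short* fold has length $\mathcal O(1)$.

**Step 1: Digits.** The $J$ main folds, all long, compute
$$v_1=M^{1-J}u,\qquad t_b=F(v_b,w_b),\qquad v_{b+1}=Mt_b+\theta_{b+1}.$$
Here $\theta_2,\dots,\theta_J\in[-\frac14,\frac14]$ are constants. The periods $w_b$ are variables, defined in Step 3, with $|w_b-1|\le\eta_0\le\frac14$. Thus $t_b\le\frac58$ and $|v_b|\le M$.

Call a sign $e_b\in\{\pm1\}$ *correct* if $v_b-e_bt_b\in w_b\mathbb Z$. At least one sign is correct, and both are correct only if $t_b\in\{0,w_b/2\}$. A vector $e$ of correct signs defines integers $q_b$, with $|q_b|\le2M$, by
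$$q_bw_b=e_1\cdots e_{b-1}(v_b-e_bt_b).\tag{4}$$
Telescoping gives
$$u=\sum_bM^{J-b}q_bw_b+e_1\cdots e_Jt_J-\sum_{b\ge2}M^{J-b}e_1\cdots e_{b-1}\theta_b.$$
Hence $q=\sum_bM^{J-b}q_b$ satisfies $|q-u|\le1$, provided $\theta$ and $\eta_0$ are small enough in terms of $M$ and $J$.

We impose one more condition on $\theta$. Let $\mathcal C$ consist of the nonzero vectors in $\{-1,0,1\}^J$ whose first nonzero entry is $1$. Put $\rho_c=\|2c\cdot t\|$. We claim that, for some arbitrarily small $\theta$, there are $\kappa\in(0,\frac14)$ and $\eta_0>0$ such that
$$\text{at most one }c\in\mathcal C\text{ has }\rho_c\le\kappa,\tag{5}$$
for every $|v_1|\le M$ and every $w\in[1-\eta_0,1+\eta_0]^J$.

First take all $w_b=1$. On each of finitely many pieces, the map $(v_1,\theta)\mapsto t$ is affine and triangular with diagonal entries $\pm1$. Any two elements of $\mathcal C$ are linearly independent. So the set of $(v_1,\theta)$ where two of the $\rho_c$ vanish lies in finitely many affine subspaces of dimension $J-2$. Its projection to $\theta\in\mathbb R^{J-1}$ is a null set, and we choose $\theta$ outside it. Then $\min_{c\ne c'}\max\{\rho_c,\rho_{c'}\}$ is positive for all $|v_1|\le M$. Continuity and compactness give (5).

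If both signs at $b$ are correct, the $b$-th unit vector $c$ has $\rho_c\le\eta_0$. Take $\eta_0\le\kappa$. By (5), two correct sign vectors then differ in at most one coordinate.

**Step 2: Tests for the signs.** Suppose the first $i$ main folds have been computed. With three more long folds, we construct tests $\beta_e$, for all $e\in\{\pm1\}^i$, such that $\beta_e=0$ exactly when $e$ is correct.

Let $\Phi(v,w)=\big(F(v,w),F(v+w/4,w)\big)$. This pair determines $v$ modulo $w$. Indeed, another solution $v'\not\equiv v$ would satisfy both $v'\equiv-v$ and $v'\equiv-v-w/2$. By compactness there is $\kappa'\in(0,\kappa/3)$ such that
$$|\Phi(y,1)-\Phi(y',1)|_\infty\le\kappa'\ \Longrightarrow\ \|y-y'\|\le\kappa/3.$$
We fix $\eta_0$ so small that also $2JM\eta_0\le\kappa'$. Two long folds compute $\Phi(V,1)$ for $V=\sum_{b\le i}v_b$.

Now let $c$ range over the elements of $\mathcal C$ supported in $\{1,\dots,i\}$, and let $b(c)$ be the first index in the support of $c$. Each $\rho_c$ is computed by a short fold. By (5), the sets $\{\rho_c\le\kappa\}=Z(\sigma(\rho_c-\kappa))$ are disjoint. Apply Lemma 7(a) to the two arguments of a third long fold. This gives a variable $s$ with
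$$s=F\big(v_{b(c)}+w_{b(c)}/4,\,w_{b(c)}\big)\qquad\text{wherever }\rho_c\le\kappa.$$
Using only short folds, define
$$\beta_e=\sigma\big(|\Phi(V,1)-\Phi(e\cdot t,1)|_\infty-\kappa'\big)+\sum_c\min\Big\{\sigma(\kappa-\rho_c),\ \big|s-F\big(e_{b(c)}t_{b(c)}+w_{b(c)}/4,\,w_{b(c)}\big)\big|\Big\}.$$

If $e$ is correct, then (4) gives $\|V-e\cdot t\|\le2JM\eta_0\le\kappa'$, so the first term vanishes. The other terms vanish because $v_b\equiv e_bt_b\pmod{w_b}$.

Conversely, suppose $\beta_e=0$ and $e$ is not correct. Obtain $e^*$ by flipping the incorrect entries of $e$, and take $c=\pm(e-e^*)/2\in\mathcal C$. Then
$$\rho_c\le\|V-e\cdot t\|+\|V-e^*\cdot t\|\le\kappa/3+\kappa'<\kappa.$$
For $b=b(c)$, the vanishing of the $c$-th term shows that $\Phi(v_b,w_b)$ and $\Phi(e_bt_b,w_b)$ have the same second coordinate. Their first coordinates both equal $t_b$. So $e_b$ is correct, a contradiction.

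Call $\prod_be_b$ the *parity* of $e$. By Step 1, the sets $Z(\beta_e)$ with $e$ of a given parity are pairwise disjoint. By Lemma 7(a), one variable or one fold can therefore serve all sign vectors of that parity.

**Step 3: Products.** For a correct $e$, the value of batch $g$ is the integer
$$X_g=\sum_{(g-1)K<b\le gK}M^{gK-b}q_b.$$
Put $A_0=1$. We maintain the following invariant.

*After batch $g$, for each parity, each $G\subseteq\{1,\dots,g\}$ and each $0\le j\le k$, there is a variable that equals $A_j\prod_{h\in G}X_h$ on every $Z(\beta_e)$ with $e\in\{\pm1\}^{gK}$ of that parity.*

For $g=0$ these variables are the $A_j$. To carry out batch $g$, list the variables from batch $g-1$, for both parities, as $U_1,\dots,U_D$, padding with zeros.

Identify the indices $b$ of the batch with the grid $\{0,\dots,H-1\}^D$ by writing $gK-b=\sum_lb_lH^{l-1}$. Put $\omega_l(i)=M^{iH^{l-1}}$, so that $M^{gK-b}=\prod_l\omega_l(b_l)$. Use the periods
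$$w_b=1+\eta\sum_{l=1}^D\omega_l(b_l)U_l.$$
The constant $\eta>0$ is chosen for this batch so that $\eta\sum_l\omega_l(H-1)|U_l|\le\eta_0$ on all inputs. Run the $K$ main folds, and then Step 2 with $i=gK$.

Let $S$ be a grid line in direction $l$. The variable $w_S=1+\eta\sum_{h\ne l}\omega_h(b_h)U_h$ is the same for all $b\in S$. On $Z(\beta_e)$ we have
$$\sum_{b\in S}q_bw_b=\Big(\sum_{b\in S}q_b\Big)w_S+y_S,\qquad y_S=\eta\,U_l\sum_{b\in S}\omega_l(b_l)q_b.$$
By (4), for fixed $e$ the left side is a linear combination of existing variables. It is $\mathcal O(M)$, and $|y_S|\le2HM\eta_0\le\frac18$. By (2), one long fold with period $w_S$ extracts $y_S$. We use one such fold for each parity.

Summing over the lines in direction $l$ gives
$$\eta^{-1}\sum_S\Big(\prod_{h\ne l}\omega_h(b_h)\Big)y_S=X_gU_l.$$
For each $e$, keep those $U_l$ and $X_gU_l$ that belong to the parity of the first $(g-1)K$ entries of $e$. Combine them over all $e$ of equal parity by Lemma 7(a). This restores the invariant.

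The grid has $DK/H$ lines. So the batch uses $K+3+2DK/H$ long folds.

**Step 4: Powers.** Let $\beta^\tau$ be the minimum of $\beta_e$ over $e\in\{\pm1\}^J$ of parity $\tau$. Then (i) holds. On $Z(\beta^\tau)$, exactly one correct $e$ has parity $\tau$, and its integer is $q=\sum_gM^{(B-g)K}X_g$.

The invariant supplies every $A_j\mu(X)$ in which $\mu$ is a combination of squarefree monomials. Taking $j=0$, it also supplies the integers $\chi_\nu=\mathcal O(M^K)$ of Lemma 8. By that lemma, all $q^iA_j$ can be obtained with at most
$$c_{k,p}=kp(p+1)\binom{2p}{p}$$
multiplications of a variable $y$ by some $\chi_\nu$.

For each multiplication, write $\chi_\nu=\chi_\nu(1+\eta'y)-\eta'\chi_\nu y$ with a sufficiently small constant $\eta'>0$. By (2), one fold of length $Km+\mathcal O(1)$ extracts $\chi_\nu y$. Doing this for both parities proves (ii).

The number of instructions is bounded in terms of $k,p,B,H$. The total cost is at most
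$$Jm\Big(1+\frac3K+\frac{2D}H+\frac{2c_{k,p}}B\Big)+\mathcal O(1).$$
Choose first $B$, which fixes $D$, and then $H$, so that the bracket is at most $1+\delta$. Since $Jm\le n+J$, the proof is complete. □

## D. Proofs of Theorems 4 and 5

Fix a degree bound $p$ and put $x_0=1$. A **branch** consists of a test $\beta$ and variables that equal
$$q^\alpha x_j\qquad\big(\alpha\in\{0,\dots,p\}^s,\ 0\le j\le d\big)$$
on $Z(\beta)$. Here $q\in\mathbb Z^s$ depends on $x$ and on the branch. Statements about a branch are meant on its set $Z(\beta)$. In a branch, one affine instruction evaluates any expression that is affine in $x$ and polynomial of degree at most $p$ in $q$.

We start with one branch, with $s=0$ and $\beta=0$. To **query** a variable $u$ with $|u|=\mathcal O(2^n)$, apply Proposition 3 once, taking for $A$ the list of the variables of all current branches. Each branch with test $\beta$ splits into two, with tests $\beta+\beta^\pm$. In each of them, $q$ gains an entry within $1$ of $u$. The branches still cover the input set.

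As long as the numbers of branches and queries are bounded, a query takes boundedly many instructions and costs $(1+\delta')n+\mathcal O(1)$. Here $\delta'\in(0,1]$ may be as small as we wish.

### D.1. Proof of Theorem 4

Query $2^nx_1,\dots,2^nx_d$. In every branch, $a=2^{-n}q$ satisfies $|a-x|_\infty\le2^{-n}$. For each monomial $f$ of degree at most $p$, the branch evaluates
$$f(a)+\nabla f(a)\cdot(x-a)=f(x)+\mathcal O(4^{-n}).$$
Lemma 7(b) gives a single variable within $\mathcal O(4^{-n})$ of $f$ everywhere.

Take $n=\frac12\log_2(1/\varepsilon)+\mathcal O(1)$ and $\delta'\le2\delta/d$. The cost is $d(1+\delta')n+\mathcal O(1)$. Lemma 6 gives the network, and its final affine map combines the monomials. The last assertion of the theorem follows from Proposition 1. □

The same proof works on any compact set.

### D.2. Proof of Theorem 5

Permute the coordinates so that $x=(z,y)\in\mathbb R^r\times\mathbb R^{d-r}$ and $h=\det\nabla_z^2P$ has no zero on $\Omega$. Put $\xi=\nabla_zP$.

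**Lemma 9.** *There are $C,\rho_0>0$ such that, for $x\in\Omega$, $|a-x|\le\rho_0$ and $\Delta=|\xi(x)-\xi(a)|$,*
$$|P(x)-P(a)-\nabla P(a)\cdot(x-a)|\le C\Delta^2,$$
$$|\xi(x)-\xi(a)-D\xi(a)(x-a)|\le C\Delta|x-a|.$$

*Proof.* By compactness it suffices to work near one point of $\Omega$. Since $h\ne0$ there, we can use $(\xi,y)$ as coordinates ranging over a box. The map $\nabla P=(\xi,\nabla_yP)$ has rank at most $r$. So in these coordinates $\nabla_yP$ depends only on $\xi$.

The function $\psi(\xi,y)=\xi\cdot z-P$ satisfies $d\psi=z\cdot d\xi-\nabla_yP\cdot dy$. Hence $\psi$ is affine in $y$ for fixed $\xi$, and so is $z=\nabla_\xi\psi$. Thus the level sets of $\xi$ are pieces of affine subspaces, and $\nabla P$ is constant on each.

Let $x'$ be the point with the $\xi$-coordinate of $a$ and the $y$-coordinate of $x$. Then $|x-x'|=\mathcal O(\Delta)$ and $\Delta=\mathcal O(|x-a|)$. The tangent planes of $P$ at $a$ and at $x'$ coincide, which gives the first estimate.

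Also $\xi(x')=\xi(a)$ and $D\xi(a)(x'-a)=0$. The second expression therefore equals $\xi(x)-\xi(x')-D\xi(a)(x-x')$, which is $\mathcal O(|x-a|\,|x-x'|)$. □

*Proof of Theorem 5.* Fix a number of rounds $t$, and let $M=2^m$ be large. Implied constants may depend on $t$ but not on $m$. Call a quantity in a branch *digital* if it is a polynomial in $q$ whose degree is bounded independently of $m$. We take the degree bound $p$ of the branches large enough for all the expressions below.

**Step 1: Low-precision data.** Query $Mx_1,\dots,Mx_d$ to obtain a digital point $a_0=x+\mathcal O(1/M)$. By D.1, we can compute a variable $w=h(x)^2+\mathcal O(1/M)$ at cost $dm+\mathcal O(1)$. It is bounded above and away from zero.

Run the fold (1) on $(\sqrt M,w)$ with length $\ell=m+\mathcal O(1)$, and put $c_j=2^{\ell-j}$. Since $t_{j-1}^2-t_j^2=w(2c_jt_{j-1}-c_j^2w)$, we have
$$\sum_{j=1}^{\ell+1}\big(2c_jt_{j-1}-c_j^2w\big)=\frac{M-t_{\ell+1}^2}{w}=\frac{M}{h(x)^2}+\mathcal O(1).$$
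The left side is an affine combination of $w$ and the neurons of this fold. One extra channel in Lemma 6 collects it, so we may use it as a variable. Querying it gives a digital number $\lambda=h(x)^{-2}+\mathcal O(1/M)$.

Every branch now has the digital matrix
$$\Gamma=\lambda\,h(a_0)\operatorname{adj}\nabla_z^2P(a_0)=\big(\nabla_z^2P(x)\big)^{-1}+\mathcal O(1/M).$$
This step costs at most $3(d+1)m+\mathcal O(1)$.

**Step 2: Refinement.** After $j$ rounds, every branch will have digital $a_j\in\mathbb R^d$ and $\xi^j\in M^{-j}\mathbb Z^r$ with
$$|a_j-x|=\mathcal O(1/M),\qquad|\xi(a_j)-\xi(x)|+|\xi^j-\xi(x)|=\mathcal O(M^{-j}).\tag{6}$$
For $j=0$, take $\xi^0=0$. Suppose (6) holds for $j$. By Lemma 9, the branch can evaluate
$$\tilde\xi=\xi(a_j)+D\xi(a_j)(x-a_j)=\xi(x)+\mathcal O(M^{-j-1}).$$

For each $i\le r$, a fold of bounded length computes $M\|M^j(\tilde\xi_i-\xi^j_i)\|$. Because $M^j\xi_i^j$ is an integer, this value is within $\mathcal O(1)$ of
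$$f_i(x)=M\,\|M^j\xi_i(x)\|.$$
The function $f_i$ is continuous and does not depend on the branch. Lemma 7(b) therefore gives one variable within $\mathcal O(1)$ of $f_i$ on all of $\Omega$. Query it, and call the new integer $q'_i$. Then $q'_i=f_i(x)+\mathcal O(1)$.

By (6), at each input of a branch there are integers $l_i=\mathcal O(1)$ and signs $e_i$ with
$$M^j\xi_i(x)=M^j\xi^j_i+l_i+e_if_i(x)/M.$$
Replace the branch by boundedly many copies, one for each possible $(l,e)$. In each copy set
$$\xi^{j+1}_i=\xi^j_i+l_iM^{-j}+e_iq'_iM^{-j-1},$$
and add $\sigma\big(|\xi^{j+1}-\tilde\xi|_\infty-C_jM^{-j-1}\big)$ to its test. For a large constant $C_j$, the added term vanishes for the right choice of $(l,e)$. So the branches still cover $\Omega$. In every branch we now have $\xi^{j+1}=\xi(x)+\mathcal O(M^{-j-1})$.

Finally set
$$a_{j+1}=a_j+\big(\Gamma(\xi^{j+1}-\xi(a_j)),\,0\big).$$
The vector $\xi^{j+1}-\xi(a_j)$ is $\mathcal O(M^{-\max(j,1)})$, so $|a_{j+1}-x|=\mathcal O(1/M)$. On the segment from $a_j$ to $a_{j+1}$ we have $\nabla_z^2P\cdot\Gamma=I+\mathcal O(1/M)$. Hence $\xi(a_{j+1})=\xi^{j+1}+\mathcal O(M^{-j-1})$, and (6) holds for $j+1$. The round costs $(1+\delta')rm+\mathcal O(1)$.

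**Step 3: Error estimation.** After $t$ rounds, Lemma 9 and (6) show that every branch can evaluate
$$P(a_t)+\nabla P(a_t)\cdot(x-a_t)=P(x)+\mathcal O(M^{-2t}).$$
Combine these values by Lemma 7(b), and take $m=\frac1{2t}\log_2(1/\varepsilon)+\mathcal O(1)$. The number of instructions is independent of $\varepsilon$, and the cost is at most
$$\Big(\frac{3(d+1)}{2t}+\frac{(1+\delta')r}2\Big)\log_2(1/\varepsilon)+\mathcal O(1).$$
Choose $t$ large and $\delta'$ small, so that the coefficient is at most $r/2+\delta$, and apply Lemma 6. Proposition 1 gives the matching lower bound. □
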